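\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ered}{\overline{R}}
\newcommand{\wred}{\hat{R}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\newcommand{\rhon}{\rho^{\otimes n}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Sym}{Sym}

\title{Universal Compression of Quantum Envelope Classes:\\
Single-Letter Formulas via Schur Sampling}
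\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The redundancy of universal quantum compression is known for sources of
fixed finite dimension. We determine it, up to constant factors, in
infinite dimension. For the states dominated by \emph{any} trace-class
operator with eigenvalues $f_1\ge f_2\ge\cdots$, the expected and the
worst-case redundancy of $n$ copies both have the order of the
single-letter sum $\sum_{j\ge2}j\log(1+nf_j/j)$. For the states whose
measurement statistics lie in \emph{any} classical class, the expected
redundancy has the order of the classical redundancy plus a second
single-letter sum, and for convex classes a third formula gives the
worst-case redundancy. These last two results hold for every $n$ with
universal constants. It follows that the power-law envelope $j^{-\alpha}$
has redundancy $\Theta(n^{2/(\alpha+1)})$ in place of the classical
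$\Theta(n^{1/\alpha})$, that the exponential envelope $e^{-\alpha j}$ has
redundancy asymptotic to $\log^3n/(6\alpha^2)$, and that a mode of light
with bounded mean energy has expected redundancy $\Theta(n^{2/3})$. We also
obtain an $n$-copy Holevo bound that is tight, up to a universal factor,
for every average state.
\end{abstract}

\section{Introduction}

A lossless code for a discrete source can be identified with a distribution
$Q$ that describes the outcome $x$ using about $\log(1/Q(x))$ nats. All
logarithms in this paper are natural. If the source is known only to lie in
a class $\cP$, the cost of not knowing it is measured by the
\emph{expected} and the \emph{worst-case redundancy} of $n$ samples,
\[
\ered(\cP^n)\ed\inf_Q\sup_{p\in\cP}D(p^n\|Q),
\qquad
\wred(\cP^n)\ed\inf_Q\sup_{p\in\cP}\sup_{x^n}\log\frac{p^n(x^n)}{Q(x^n)} .
\]

A memoryless quantum source is given by a \emph{state} $\rho$, a positive
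operator of trace one on a Hilbert space $\cH$. Its output $\rhon$ can be
compressed at the rate $H(\rho)=-\Tr\rho\log\rho$~\cite{Sch95}. A quantum
prefix code can be identified with a state $\sigma$ on $\cH^{\otimes n}$.
It maps an eigenvector with eigenvalue $s$ to a codeword of length about
$\log(1/s)$, so its mean length is within one bit of
$-\Tr\rhon\log\sigma$~\cite[Section V]{Hay10}. The excess over $nH(\rho)$
is the relative entropy $D(\rhon\|\sigma)$. For a class $\cC$ of states we
therefore let
\[
\ered(\cC^n)\ed\inf_\sigma\sup_{\rho\in\cC}D(\rhon\|\sigma),
\qquad
\wred(\cC^n)\ed\inf_\sigma\sup_{\rho\in\cC}\ \log\inf\{t:\rhon\le t\sigma\}.
\]
The logarithm is operator monotone, so $\ered\le\wred$. For classes of
diagonal states both quantities reduce to the classical ones.

Universal quantum codes in finite dimension go back to~\cite{JHHH98}. For
the class $\cS_k$ of all states on $\CC^k$ with $k$ fixed, the redundancy
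grows as $\frac{k^2-1}2\log n$. This was shown by Krattenthaler and
Slater~\cite{KS00} for $k=2$ and by Hayashi~\cite{Hay10} for all $k$.
Recently, \cite{HMWY26} found the redundancy up to $o(1)$ when the
dimension and the spectrum are fixed and only the eigenbasis is unknown.
The worst-case bound $\wred(\cS_k^n)\le\log\binom{n+k^2-1}n$ is familiar
from the postselection technique of quantum cryptography~\cite{CKR09}.

These results do not apply to a source as basic as one mode of light, whose
Hilbert space is infinite-dimensional. There the class of all states has
infinite redundancy, since its diagonal subclass already
does~\cite{Kie78}, and some prior knowledge is needed. In the classical
theory a standard form of prior knowledge is an envelope. We recall what is
known about envelopes and then define their quantum versions.

\section{Envelope Classes: Known Results}

For a sequence $f_1\ge f_2\ge\cdots\ge0$, the \emph{envelope class} $\cE_f$
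consists of the distributions $p$ with $p_j\le f_j$ for all $j$. Boucheron,
Garivier and Gassiat~\cite{BGG09} showed that its worst-case redundancy is
finite exactly when $f$ is summable, and is then $o(n)$.

Acharya, Jafarpour, Orlitsky and Suresh~\cite{AJOS14} found the growth
rate. They took a Poisson number of samples, which makes the symbol counts
independent. The worst-case redundancy then equals, up to $O_f(\log n)$, a
sum with one term of order $\log(1+nf_j)$ for each symbol. This gives
$\Theta(n^{1/\alpha})$ for $f_j=cj^{-\alpha}$. For $f_j=ce^{-\alpha j}$ it
gives $\log^2n/(4\alpha)$ to first order, as found earlier
in~\cite{Bon11}. They also proved that the two redundancies of an envelope
class are finite or infinite together. Their method was carried over to
expected redundancy in~\cite{BBG16}.

Let $\cH=\ell^2$, with basis $|1\rangle,|2\rangle,\ldots$. The condition
$p\le f$ has two quantum readings. The first bounds the probability of
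every outcome of every measurement. For a positive operator $F$, the
\emph{operator envelope class} is
\[
\cO_F\ed\{\rho:\rho\le F\}.
\]
Every class with finite worst-case redundancy lies in some $\cO_F$ with
$\Tr F<\infty$. The second reading constrains a single measurement, such as
the photon number. Let $\diag\rho$ be the distribution
$(\langle j|\rho|j\rangle)_j$. For any class $\cP$ of distributions, the
\emph{measurement class} is
\[
\cQ(\cP)\ed\{\rho:\diag\rho\in\cP\}.
\]
Examples are $\cQ(\cE_f)$, the class $\cS_k$, and the states of bounded
mean energy. To our knowledge, the growth of the redundancy in infinite
dimension has not been determined for classes of either kind.

\section{New Results and Techniques}

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and
$A\asymp B$ if also $B\lesssim A$. Constants in $O(\cdot)$ and
$\Theta(\cdot)$ may depend on the class. Let
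$g(t)\ed\log(1+t)+t\log(1+1/t)$ be the entropy of the geometric
distribution with mean $t$. It is increasing and concave. For a
non-increasing sequence $p$, define
\begin{equation}\label{eq:formulas}
L_n(p)\ed\sum_{j\ge2}j\log\Big(1+\frac{np_j}j\Big),\qquad
G_n(p)\ed\sum_{j\ge2}j\,g\Big(\frac{np_j}j\Big),\qquad
T_n(p)\ed\sum_{j\ge2:\,np_j<j}\sqrt{np_j}.
\end{equation}
For any other distribution, we first sort its positive entries.

Theorem~\ref{thm:operator} is the quantum counterpart of the formula
of~\cite{AJOS14}. If $F$ has eigenvalues $f$ and $1<\Tr F<\infty$, then
both redundancies of $\cO_F$ are of order $L_n(f)$, up to an additive
constant and a factor that depends only on $\Tr F$.

Theorems~\ref{thm:expected} and~\ref{thm:worst} go beyond envelopes. They
show that for every $n$,
\begin{align*}
\ered(\cQ(\cP)^n)&\asymp\ered(\cP^n)+\sup_{p\in\cP}G_n(p)
&&\text{for every }\cP,\\
\wred(\cQ(\cP)^n)&\asymp\sup_{p\in\cP}\Big[G_n(p)
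+n\log\Big(1+\frac{T_n(p)+T_n(p)^{4/3}}n\Big)\Big]
&&\text{for every convex }\cP.
\end{align*}
For convex $\cP$ the classical term in the first line can be dropped. The
same sum $G_n(p)$ gives the order of the largest Holevo information of $n$
copies of a random state whose mean has spectrum $p$
(Corollary~\ref{cor:holevo}). The single classical criterion for finite
redundancy splits into three: $\sum f_j<\infty$, $\sum f_j\log j<\infty$
and $\sum\sqrt{f_j}<\infty$ (Corollary~\ref{cor:criteria}).

Sections~\ref{sec:finite}--\ref{sec:energy} evaluate the formulas for
growing finite dimension, power laws, exponential envelopes and energy
constraints. We find the leading constant for exponential envelopes and for
dimension $1\ll k\ll\sqrt n$. For power laws and energy constraints we find
the order but not the constant. Section~\ref{sec:note} gives a worst-case
formula with no multiplicative loss for every $\cP$ over a finite alphabet.

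Poisson sampling alone does not separate the symbols of a quantum source,
since a state has coherences between every pair of them. We add the Young
diagram of Schur--Weyl duality to the type of the sequence. An identity of
Schur then factors the normalization of our code over symbols and
\emph{pairs} of symbols. Exactly $j$ factors have $j$ as their largest
index, which explains the weight $j$ in~\eqref{eq:formulas}. The codes are
weighted versions of Hayashi's universal state~\cite{Hay10}. The lower
bounds use three families of random states, two of which we analyze through
the random purification channel of Tang, Wright and Zhandry~\cite{TWZ25}.

\section{Preliminary Results}

\subsection{The Shtarkov Sum and Holevo Information}

By definition, $\wred(\cC^n)=\log S(\cC^n)$, where
\[
S(\cC^n)\ed\inf\{\Tr A:A\ge\rhon\text{ for all }\rho\in\cC\}.
\]
For diagonal states this is the sum of the maximum likelihoods, so we call
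it the \emph{Shtarkov sum}.

An \emph{ensemble} is a random state $\rho_\theta$. We write
$S_n(\rho_\theta)$ for the Shtarkov sum of $n$ copies of its possible
values. The \emph{Holevo information} of $n$ copies is
\[
\chi_n(\rho_\theta)\ed\min_\sigma\EE D(\rho_\theta^{\otimes n}\|\sigma).
\]
In finite dimension it equals
$H(\EE\rho_\theta^{\otimes n})-n\EE H(\rho_\theta)$, the mutual information
between $\theta$ and the copies. Clearly
$\ered(\cC^n)\ge\chi_n(\rho_\theta)$ whenever $\rho_\theta$ takes values in
$\cC$. None of $\ered$, $S$ and $\chi_n$ increases when a channel is
applied to the $n$ copies.

The ensembles of Section~\ref{sec:ensembles} are direct sums of a
finite-dimensional random part and a fixed part. Replacing the fixed part
by its trace is reversible, so we treat them as finite-dimensional.

\subsection{Basic Properties}

The following facts are standard.

\begin{Lemma}\label{lem:basic}
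Let $\rho_\theta$ be a finite-dimensional ensemble.
\begin{enumerate}
\item \emph{Concavity:} $\chi_n/n$ is non-increasing in $n$.
\item \emph{Superadditivity:} Suppose that $\theta$ has independent
components $\theta_i$ and that $\Phi_i$ are channels for which
$\Phi_i(\rho_\theta)$ depends only on $\theta_i$. Then
$\chi_n(\rho_\theta)\ge\sum_i\chi_n(\Phi_i(\rho_\theta))$.
\item \emph{Thinning:} Suppose that $\|Y\|\le1$ and
$Y\rho_\theta Y^*=q\,\omega_\theta$ for a constant $q$ and states
$\omega_\theta$. If $N\sim\Bin(n,q)$, then
$\chi_n(\rho_\theta)\ge\EE\chi_N(\omega_\theta)$ and
$S_n(\rho_\theta)\ge\EE S_N(\omega_\theta)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Up to a constant, $\chi_{n+1}-\chi_n$ is the conditional entropy of one
copy given $n$ others. It is non-increasing by strong subadditivity, and
$\chi_0=0$. This proves the first part. For the second, let $B$ denote the
$n$ copies. By independence,
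$I(\theta;B)=\sum_iI(\theta_i;B,\theta_{<i})\ge\sum_iI(\theta_i;B)$, and we
apply $\Phi_i^{\otimes n}$ in the $i$th term. For the third, measure each
copy with the operators $Y$ and $(I-Y^*Y)^{1/2}$ and keep the copies that
give the first outcome. The output is
$\bigoplus_i\Pr(N=i)\,\omega_\theta^{\otimes i}$, with weights that do not
depend on $\theta$. Both $\chi$ and $S$ are additive over such a direct sum.
\end{proof}

\subsection{Random Purification}

A \emph{purification} of a state $\rho$ on $\CC^k$ is a unit vector
$\psi\in\CC^k\otimes\CC^r$ with marginal $\rho$, or equivalently a
$k\times r$ matrix $\psi$ with $\psi\psi^*=\rho$. We write $[v]$ for
$|v\rangle\langle v|$.

\begin{Lemma}[\cite{TWZ25}; see {\cite[Theorem 1.1]{PSTW25}}]\label{lem:twz}
For all $N$ and $r\le k$ there is a channel $\Phi$ such that, for every
state $\rho$ on $\CC^k$ with a purification $\psi\in\CC^k\otimes\CC^r$,
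\[
\Phi(\rho^{\otimes N})=\EE_U[(I\otimes U)\psi]^{\otimes N},
\]
where $U$ is a Haar-random unitary on $\CC^r$.\qed
\end{Lemma}

The restriction $r\le k$ can be removed by enlarging $k$. We use the
channel to reduce mixed states to pure ones at a cost that does not depend
on $k$.

\begin{Lemma}\label{lem:purify}
Let $\psi_\theta\in\CC^k\otimes\CC^r$ purify $\rho_\theta$. Let
$\Omega\ed\EE[\psi_\theta]^{\otimes N}$ and
$\Delta\ed\binom{N+r^2-1}N$. Then
\[
\chi_N(\rho_\theta)\ge H(\Omega)-\log\Delta,\qquad
S_N(\rho_\theta)\ge(\Tr\sqrt\Omega)^2/\Delta .
\]
\end{Lemma}
\begin{proof}
The state $\omega_\theta=\Phi(\rho_\theta^{\otimes N})$ is supported on
$\Sym^N(\operatorname{supp}\rho_\theta\otimes\CC^r)$, so its rank is at
most $\Delta$. Also $\EE\omega_\theta$ is an average of unitary conjugates
of $\Omega$. Hence
$\chi_N\ge H(\EE\omega_\theta)-\log\Delta\ge H(\Omega)-\log\Delta$.

The vector $v_\theta=\psi_\theta^{\otimes N}$ lies in the support of
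$\omega_\theta$, and $\omega_\theta$ commutes with every
$(I\otimes U)^{\otimes N}$. Averaging over $U$, with the inverse taken on
the support, gives
$\langle v_\theta|\omega_\theta^{-1}|v_\theta\rangle
=\Tr\omega_\theta^{-1}\omega_\theta\le\Delta$. Thus
$[v_\theta]\le\Delta\omega_\theta$. If $A\ge\rho_\theta^{\otimes N}$ for
all $\theta$, then $A'=\Delta\Phi(A)+\varepsilon I$ dominates every
$[v_\theta]$, so $\Tr A'^{-1}\Omega\le1$. By Cauchy--Schwarz,
$(\Tr\sqrt\Omega)^2\le\Tr A'\cdot\Tr A'^{-1}\Omega\le\Tr A'$. Now let
$\varepsilon\to0$.
\end{proof}

\section{The Schur Model}

\subsection{Schur Sampling and its Properties}

We recall some facts from~\cite{FH91,Mac95}. By Schur--Weyl duality,
\[
\cH^{\otimes n}=\bigoplus_{\lambda\vdash n}V_\lambda\otimes W_\lambda,
\qquad
A^{\otimes n}=\bigoplus_{\lambda\vdash n}\pi_\lambda(A)\otimes I,
\]
where $\lambda$ ranges over the partitions of $n$ and $\pi_\lambda$
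preserves products and adjoints. The dimension $w_\lambda$ of $W_\lambda$
is the number of standard Young tableaux of shape $\lambda$, and
$w_\lambda\le\sqrt{n!}$. If $A\ge0$ is trace class with eigenvalues
$a_1\ge a_2\ge\cdots$, then
\begin{equation}\label{eq:top}
\|\pi_\lambda(A)\|=a^\lambda\ed\prod_ia_i^{\lambda_i},
\qquad
w_\lambda a^\lambda\le\Tr A^{\otimes n}=\Big(\sum_ia_i\Big)^n.
\end{equation}

The \emph{type} $m=(m_1,m_2,\ldots)$ of a length-$n$ sequence lists its
symbol counts. The projector onto the sequences of type $m$ commutes with
permutations, so it has the form $\bigoplus_\lambda\Pi_{\lambda m}\otimes I$.
The rank of $\Pi_{\lambda m}$ is the Kostka number $K_{\lambda m}$. By
\emph{Schur sampling} we mean measuring the pair $(\lambda,m)$. Under
$\rhon$, the outcome $m$ is distributed as the type of $n$ samples from
$\diag\rho$.

If $X$ is diagonal with entries $x_j\ge0$, then
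$\pi_\lambda(X)=\sum_mx^m\Pi_{\lambda m}$. Let
\[
K_m\ed\sum_\lambda K_{\lambda m},\qquad
Z_n(x)\ed\sum_mK_mx^m=\sum_{\lambda\vdash n}\Tr\pi_\lambda(X).
\]
Schur's identity~\cite[I.5, Example 4]{Mac95} states that, as formal power
series,
\begin{equation}\label{eq:schur}
\sum_{n\ge0}Z_n(x)=\prod_j\frac1{1-x_j}\prod_{i<j}\frac1{1-x_ix_j}.
\end{equation}
As with Poisson sampling, letting the length vary produces a product.

\begin{Lemma}\label{lem:Z}
Let $x_1\le1$, and $x_j<1$ for $j\ge2$. Then
$\log Z_n(x)\le\sum_{j\ge2}j\log\frac1{1-x_j}$. If moreover $x_j\le1/2$ for
all $j>d$, where $d\ge1$, and $t\ed\sum_{j>d}x_j$, then
\[
\log Z_n(x)\le\sum_{j=2}^dj\log\frac1{1-x_j}+2(d+1)t+t^2 .
\]
\end{Lemma}
\begin{proof}
In a degree-$n$ term of~\eqref{eq:schur}, the power taken from the factor
$1/(1-x_1)$ is determined by the other choices. As $x_1\le1$, the product
of the other factors bounds $Z_n(x)$. For $j\ge2$, exactly $j$ of them have
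largest index $j$, and each of these is at most $1/(1-x_j)$. For $j>d$ we
use instead $-\log(1-u)\le2u$ on $[0,1/2]$. The logarithms of these $j$
factors then add to at most $2x_j(1+d+\sum_{d<i<j}x_i)$, and we sum over
$j>d$.
\end{proof}

\subsection{Codes}

For a distribution $Q$ over types, define the state
\[
\sigma_Q\ed\bigoplus_\lambda\sum_m\frac{Q(m)}{K_m}\,\Pi_{\lambda m}
\otimes\frac I{w_\lambda}.
\]
If $0<Z_n(x)<\infty$, the choice $Q_x(m)\ed K_mx^m/Z_n(x)$ gives
\[
\sigma_x\ed\frac1{Z_n(x)}\bigoplus_\lambda\pi_\lambda(X)\otimes
\frac I{w_\lambda}.
\]
If $\rho=X^{1/2}BX^{1/2}$ with $B\ge0$, then
$\pi_\lambda(\rho)\le\|\pi_\lambda(B)\|\,\pi_\lambda(X)$, and therefore
\begin{equation}\label{eq:dom}
\rhon\le Z_n(x)\cdot\max_\lambda w_\lambda\|\pi_\lambda(B)\|\cdot\sigma_x .
\end{equation}
In the sums below, terms with $p_j=0$ are omitted.

\begin{Lemma}\label{lem:code}
Let $p=\diag\rho$, and let $P$ be the distribution of the type of $n$
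samples from $p$. Then
\begin{align}
D(\rhon\|\sigma_Q)&\le\sum_mP(m)\log\frac{K_m}{Q(m)},\label{eq:codeQ}\\
D(\rhon\|\sigma_x)&\le\log Z_n(x)+n\sum_jp_j\log\frac1{x_j},\label{eq:codex}\\
\rhon&\le Z_n(x)\Big(\sum_j\frac{p_j}{x_j}\Big)^n\sigma_x.\label{eq:codew}
\end{align}
\end{Lemma}
\begin{proof}
Under Schur sampling,
$-\Tr\rhon\log\sigma_Q=\EE\log(K_m/Q(m))+\EE\log w_\lambda$.
By~\eqref{eq:top}, the eigenvalues of $\rhon$ in the block $\lambda$ are at
most $1/w_\lambda$, so $H(\rhon)\ge\EE\log w_\lambda$. This
proves~\eqref{eq:codeQ}, and~\eqref{eq:codex} is the case $Q=Q_x$.
For~\eqref{eq:codew}, apply~\eqref{eq:dom} and~\eqref{eq:top} to
$B=X^{-1/2}\rho X^{-1/2}$, whose trace is $\sum_jp_j/x_j$.
\end{proof}

For a convex class, it is enough to choose $x$ separately for each $p$.

\begin{Lemma}\label{lem:minimax}
Let $u(p,x)$ be either $n\sum_jp_j\log(1/x_j)$ or $n\log\sum_jp_j/x_j$. If
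$\cP$ is convex, then
\[
\inf_x\sup_{p\in\cP}\,[\log Z_n(x)+u(p,x)]
=\sup_{p\in\cP}\inf_x\,[\log Z_n(x)+u(p,x)] .
\]
\end{Lemma}
\begin{proof}
The bracket is invariant under scaling of $x$. It therefore suffices to
exchange $\inf$ and $\sup$ for $\varphi(p,x)=\sum_jp_j\log(1/x_j)$ or
$\sum_jp_j/x_j$, with $x$ in $\cX=\{x:Z_n(x)\le1\}$. The set $\cX$ lies in
$[0,1]^\infty$ and is closed by Fatou's lemma, hence compact. By H\"older's
inequality it is closed under weighted geometric means. The function
$\varphi$ is non-negative, affine in $p$, lower semicontinuous in $x$ and
convex in $\log x$.

Let $v>v'>\sup_p\inf_x\varphi$. By compactness, we need only find for any
$p^1,\ldots,p^k\in\cP$ one $x$ with $\varphi(p^i,x)\le v$ for all $i$. Let
$\mathcal U$ be the set of $y\in\mathbb R^k$ for which some $x\in\cX$ has
$\varphi(p^i,x)\le y_i$ for all $i$. It is convex and upward closed. It is
non-empty, as the average of the $p^i$ lies in $\cP$. If
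$(v,\ldots,v)\notin\mathcal U$, separation gives a probability vector $a$
with $\sum_ia_iy_i\ge v$ on $\mathcal U$. Choose $x$ with
$\varphi(p,x)\le v'$ for $p=\sum_i((1-\varepsilon)a_i+\varepsilon/k)p^i$.
Then every $\varphi(p^i,x)$ is finite and
$\sum_ia_i\varphi(p^i,x)\le v'/(1-\varepsilon)$. For small $\varepsilon$
this is less than $v$, a contradiction.
\end{proof}

\section{The Redundancy of Three Basic Ensembles}\label{sec:ensembles}

In this section $p$ is a non-increasing distribution and
$\Lambda_j\ed np_j$. We also write $p$ for the diagonal state with these
entries. All the ensembles that we build on $\cH$ have diagonal exactly $p$.

\subsection{Bounded Perturbations}

\begin{Lemma}\label{lem:dense}
There is a universal $c_0\in(0,1)$ with the following property. Let
$k\ge2$ and $0<\delta\le1$, and let $q_1\ge\cdots\ge q_k>0$ have sum
$1-q_0\le1$. There is a random Hermitian $k\times k$ matrix $B$, with zero
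diagonal and $\|B\|\le1$, such that the states
$\omega_B=q^{1/2}(I+\delta B)q^{1/2}\oplus q_0$ satisfy, for all $n$,
\begin{align}
\chi_n(\omega_B)&\ge\sum_{j=2}^k(j-1)\log\frac{c_0\delta^2nq_j}k,
\label{eq:dense1}\\
\chi_n(\omega_B)&\gtrsim\delta^2k^2\log\Big(1+\frac{nq_k}k\Big).
\label{eq:dense2}
\end{align}
\end{Lemma}
\begin{proof}
Draw the entries $B_{ij}$, $i<j$, independently and uniformly from the disc
of radius $\kappa/\sqrt k$. For a small universal $\kappa$, we have
$\|B\|\le1$ with probability at least $1/2$. This follows by applying
\cite[Theorem 4.4.5]{Ver18} to the real and imaginary parts of the upper
triangle. Condition on this event. The differential entropy of $B$ is then
\[
h(B)\ge\binom k2\log\frac{\pi\kappa^2}k-\log2 .
\]

We estimate $B$ by the tomography method of~\cite{PSTW25}. Apply
Lemma~\ref{lem:twz} to obtain $n$ copies of a random purification $\psi$,
in dimension $(k+1)^2$. The covariant measurement of~\cite{Hay98} returns a
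unit vector $v$ with $\EE|\langle v|\psi\rangle|^2=(n+1)/(n+(k+1)^2)$. The
Bures metric $d_{\mathrm B}$ is the least Euclidean distance between
purifications. The marginal of $v$ is therefore at mean squared distance at
most $2(k+1)^2/n$ from $\omega_B$. Let $\omega_{B'}$ be the member of the
family nearest to it. Then
$\EE d_{\mathrm B}(\omega_B,\omega_{B'})^2\le8(k+1)^2/n$.

Take purifying matrices that attain this distance. Their first $k$ rows
have the form $q^{1/2}C$ and $q^{1/2}C'$, where $CC^*=I+\delta B$ and
$C'C'^*=I+\delta B'$. Thus $\|C\|^2,\|C'\|^2\le2$. The matrix
$E=q^{1/2}(C-C')$ has Frobenius norm at most $d_{\mathrm B}$, and
\[
\delta\sqrt{q_iq_j}\,(B-B')_{ij}
=\sqrt{q_j}\,(EC^*)_{ij}+\sqrt{q_i}\,(C'E^*)_{ij}.
\]
For $i<j$ we have $q_j\le q_i$. Dividing by $\sqrt{q_i}$, squaring and
summing gives
\[
\EE\sum_{i<j}\delta^2q_j|B_{ij}-B'_{ij}|^2\le8\,\EE d_{\mathrm B}^2
\le\frac{64(k+1)^2}n\le\frac{576}n\binom k2 .
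\]
Gaussians maximize entropy under such a constraint, so
$h(B|B')\le\sum_{i<j}\log\frac{576\pi e}{\delta^2nq_j}$. Since
$\chi_n\ge I(B;B')$, we obtain~\eqref{eq:dense1} with
$c_0=\kappa^2/(1152e)$.

Let $n_0=k/(c_0\delta^2q_k)\ge1$ and $t=n/n_0$. Apply~\eqref{eq:dense1} to
$n+\lceil2n_0\rceil$ copies and use concavity. This gives
\[
\chi_n\ge\frac t{t+3}\binom k2\log(2+t)\ge\frac16\binom k2\log(1+t).
\]
Now~\eqref{eq:dense2} follows from $\log(1+as)\ge a\log(1+s)$ for
$0\le a\le1$.
\end{proof}

\begin{Corollary}\label{cor:dense}
Over ensembles with $\diag\rho_\theta=p$ and $\rho_\theta\le(1+\delta)p$,
we have $\sup\chi_n\gtrsim\delta^2L_n(p)$.
\end{Corollary}
\begin{proof}
Split the indices into the blocks $\{1,2\},(2,4],(4,8],\ldots$. For
$J=1,2,4,\ldots$, the block that ends at $2J$ has size $\max(2,J)$. Take
$\rho_\theta=p^{1/2}(I+\delta B)p^{1/2}$, where $B$ has independent blocks
as in Lemma~\ref{lem:dense} on finitely many blocks with $p_{2J}>0$, and is
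zero elsewhere. Apply superadditivity to the channels that keep one block
and replace the rest by its trace. By~\eqref{eq:dense2}, the block that
ends at $2J$ contributes at least a constant times
\[
\delta^2J^2\log\Big(1+\frac{\Lambda_{2J}}{2J}\Big)
\ge\frac{\delta^2}8\sum_{2J\le j<4J}j\log\Big(1+\frac{\Lambda_j}j\Big).
\qedhere
\]
\end{proof}

\subsection{States of Low Rank}

For a distribution $q$ on a finite set, the \emph{Gram ensemble} of rank
$r$ is the marginal of
\[
\psi=\sum_j\sqrt{q_j}\,|j\rangle\otimes u_j,
\]
where the $u_j$ are independent uniform unit vectors in $\CC^r$. Its
diagonal is $q$.

\begin{Lemma}\label{lem:gram}
The Gram ensemble satisfies
\[
\chi_N\ge N\log\frac r{\max_jq_j}-\log\big(N!\,2^{N+r^2-1}\big),
\qquad
S_N\ge\frac{r^N\big(\sum_j\sqrt{q_j}\big)^{2N}}{N!\,2^{N+r^2-1}} .
\]
\end{Lemma}
\begin{proof}
We have
$\Sym^N(\bigoplus_j\CC^r)=\bigoplus_m\bigotimes_j\Sym^{m_j}(\CC^r)$. The
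component of $\psi^{\otimes N}$ of type $m$ is
$\sqrt{P(m)}\bigotimes_ju_j^{\otimes m_j}$, where
$P(m)=N!\,q^m/\prod_jm_j!$. Averaging over the $u_j$ removes the cross
terms between types and makes each diagonal block a scalar. So $\Omega$ has
the eigenvalue $P(m)/\nu_m$ with multiplicity
\[
\nu_m=\prod_j\binom{m_j+r-1}{m_j}\ge\frac{r^N}{\prod_jm_j!}.
\]
Hence $\|\Omega\|\le N!(\max_jq_j/r)^N$, and by the multinomial theorem
\[
\Tr\sqrt\Omega=\sum_m\sqrt{P(m)\nu_m}\ge
\sqrt{r^N/N!}\,\Big(\sum_j\sqrt{q_j}\Big)^N .
\]
Apply Lemma~\ref{lem:purify} with $H(\Omega)\ge-\log\|\Omega\|$ and
$\Delta\le2^{N+r^2-1}$.
\end{proof}

\begin{Corollary}\label{cor:gram}
Let $\mu_J\ed J\Lambda_{2J}$. Over ensembles with diagonal $p$,
\[
\sup\chi_n\ge\sum_{J=1,2,4,\ldots}\mu_J\log_+\frac J{8\sqrt{1+\mu_J}} .
\]
\end{Corollary}
\begin{proof}
On finitely many blocks $(J,2J]$ with $p_{2J}>0$, place independent Gram
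ensembles of rank $r=\lfloor\sqrt{1+\mu_J}\rfloor$, scaled to have diagonal
$p$. Leave the other coordinates diagonal. By superadditivity it suffices
to consider one block. Thin it with
$Y=\sum_{J<j\le2J}\sqrt{p_{2J}/p_j}\,|j\rangle\langle j|$. This leaves $N$
copies of the Gram ensemble of the uniform distribution on $J$ symbols,
where $N$ is binomial with mean $\mu=\mu_J$. By Jensen's inequality,
\[
\EE\log N!\le\EE N\log N\le\mu\log(\EE N^2/\mu)\le\mu\log(1+\mu).
\]
Since $r^2-1\le\mu$ and $r\ge\frac12\sqrt{1+\mu}$, Lemma~\ref{lem:gram}
gives
\[
\EE\chi_N\ge\mu\log\frac{Jr}{4(1+\mu)}\ge\mu\log\frac J{8\sqrt{1+\mu}} .
\]
We may take the positive part because $\chi_N\ge0$.
\end{proof}

\subsection{Random Phases}

For a finite set $\cJ$, the \emph{phase ensemble} is the pure state
$\sum_jz_j\sqrt{p_j}\,|j\rangle$, where the $z_j$ are independent uniform
phases for $j\in\cJ$ and equal $1$ otherwise. Let $N_j$ count the symbol
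$j$ in $n$ samples from $p$. The non-zero eigenvalues of $\Omega$ are the
probabilities of the values of $N_\cJ=(N_j)_{j\in\cJ}$. Since the states
are pure, and by Lemma~\ref{lem:purify} with $r=1$,
\begin{equation}\label{eq:phase}
\chi_n=H(N_\cJ),\qquad S_n\ge\Big(\sum_m\sqrt{\Pr(N_\cJ=m)}\Big)^2 .
\end{equation}

\begin{Lemma}\label{lem:phase}
$\sup_\cJ H(N_\cJ)\gtrsim\sum_{j\ge2}g(\Lambda_j)$.
\end{Lemma}
\begin{proof}
We first check that $H(\Bin(n,a))\gtrsim g(\mu)$ for $a\le1/2$ and
$\mu=na$. If $\mu\le1$, the probability of the value $1$ lies in
$[\mu/4,\min(\mu,1/2)]$, so the entropy is at least
$\frac\mu4\log\max(2,1/\mu)\gtrsim g(\mu)$. If $\mu\ge1$, Fourier inversion
bounds every probability by
$\frac1{2\pi}\int_{-\pi}^\pi e^{-\mu(1-\cos t)/2}dt$. This is decreasing in
$\mu$, less than $1$, and $O(\mu^{-1/2})$. So the entropy is
$\gtrsim\log(1+\mu)\gtrsim g(\mu)$.

Let $\cJ$ consist of even indices, so that $q=1-p(\cJ)\ge1/2$. Given the
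other counts in $\cJ$, the count $N_j$ is $\Bin(n',a_j)$, where $n'\le n$,
$\EE n'\ge n/2$ and $a_j=p_j/(p_j+q)\in[p_j,1/2]$. By~\eqref{eq:phase},
$H(\Bin(n',a_j))$ is the Holevo information of $n'$ copies of a two-level
phase ensemble. By concavity it is at least $\frac{n'}nH(\Bin(n,a_j))$.
Therefore
\[
H(N_\cJ)\ge\sum_{j\in\cJ}H(N_j\mid N_{\cJ\setminus\{j\}})
\gtrsim\sum_{j\in\cJ}g(\Lambda_j).
\]
The even terms make up at least half of $\sum_{j\ge2}g(\Lambda_j)$.
\end{proof}

\section{The Redundancy of Operator Envelope Classes}

If $\Tr F\le1$, the class $\cO_F$ has at most one member. The next theorem
covers all other trace-class envelopes.

\begin{Theorem}\label{thm:operator}
Let $F\ge0$ have eigenvalues $f_1\ge f_2\ge\cdots$ and trace
$\tau\in(1,\infty)$, and let $\delta=\min(1,\tau-1)$. For every $n$,
\[
\frac{\delta^2}\tau L_n(f)\lesssim\ered(\cO_F^n)\le\wred(\cO_F^n)
\le62L_n(f)+42 .
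\]
Furthermore, with $M\ed\sum_{j\ge1}\min(j,nf_j)$ and a constant $C_\tau$
that depends only on $\tau$,
\begin{equation}\label{eq:additive}
\sum_{j\ge2}(j-1)\log\Big(1+\frac{nf_j}j\Big)-C_\tau M
\le\ered(\cO_F^n)\le\wred(\cO_F^n)\le L_n(f)+42M .
\end{equation}
\end{Theorem}
\begin{proof}
We work on the support of $F$, in its eigenbasis, and let $\Lambda_j=nf_j$.
Since $\min(1,t)\log2\le\log(1+t)$, we have $1\le M\le1+L_n(f)/\log2$. So
the first upper bound follows from the second.

\emph{Upper bound.} Let $d=\lceil\sqrt{2M}\rceil$, so that
$2M\le d^2\le8M$. Then $\Lambda_{d+1}\le d$, since otherwise
$M\ge\sum_{j\le d}j>d^2/2$. It follows that
$\sum_{j>d}\Lambda_j\le M\le d^2/2$. Choose
\[
x_j=\frac{\Lambda_j}{\Lambda_j+d},\qquad\text{that is,}\qquad
X^{-1}=I+d\,(nF)^{-1}.
\]
For $j>d$ we have $x_j\le1/2$, and $\sum_{j>d}x_j\le d/2$. By
Lemma~\ref{lem:Z},
\begin{equation}\label{eq:opZ}
\log Z_n(x)\le\sum_{j=2}^dj\log\Big(1+\frac{\Lambda_j}d\Big)+d(d+1)
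+\frac{d^2}4\le L_n(f)+\frac94d^2 .
\end{equation}

We claim that $\rhon\le e^{3d^2}Z_n(x)\sigma_x$ whenever $0\le\rho\le F$
and $\Tr\rho\le1$. Compressing $\rho$ to the first $k$ coordinates
preserves these conditions, and we may let $k\to\infty$ afterwards. So we
may assume that the dimension is finite.

Let $A=n\rho$ have eigenvalues $a_1\ge a_2\ge\cdots$. Then
$\sum_ia_i\le n$ and $a_i\le\Lambda_i$. The eigenvalues
$y_1\ge y_2\ge\cdots$ of $X^{-1/2}AX^{-1/2}$ are those of
\[
A^{1/2}X^{-1}A^{1/2}=A+d\,A^{1/2}(nF)^{-1}A^{1/2}\le A+dI,
\]
where the inequality uses $A\le nF$. Hence
\[
\sum_{i\le d}y_i\le n+d^2,\qquad y_i\le2d\quad\text{for }i>d .
\]
Split a partition $\lambda$ into its first $d$ rows $\lambda'$ and the
remaining rows $\lambda''$, and let $\lambda''$ have $N$ boxes. A standard
tableau of shape $\lambda$ is determined by the set of entries in
$\lambda''$ and by two standard tableaux of shapes $\lambda'$ and
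$\lambda''$. So $w_\lambda\le\binom nNw_{\lambda'}w_{\lambda''}$.
Using~\eqref{eq:top} for $\lambda'$ and $w_{\lambda''}\le\sqrt{N!}$,
\[
w_\lambda\Big(\frac yn\Big)^\lambda
\le\frac{n^N}{N!}\Big(1+\frac{d^2}n\Big)^{n-N}\sqrt{N!}\,
\Big(\frac{2d}n\Big)^N
\le e^{d^2}\sqrt{\frac{(4d^2)^N}{N!}}\le e^{3d^2}.
\]
By~\eqref{eq:dom}, this proves the claim. With~\eqref{eq:opZ} we get
$\wred(\cO_F^n)\le L_n(f)+\frac{21}4d^2\le L_n(f)+42M$.

\emph{Lower bound.} Let $p=f/\tau$. Since $(1+\delta)p\le f$, the ensembles
of Corollary~\ref{cor:dense} lie in $\cO_F$. Also $L_n(p)\ge L_n(f)/\tau$.
This gives the first lower bound.

For the second, let $k$ be the number of $j$ with $\Lambda_j\ge j$. These
indices are $1,\ldots,k$. The terms $j>k$ on the left
of~\eqref{eq:additive} add to at most $M$, so we may assume $k\ge2$.
Perturbing the first $k$ coordinates of $p$ and using~\eqref{eq:dense1},
\[
\ered(\cO_F^n)\ge\sum_{j=2}^k(j-1)\Big[\log\Big(1+\frac{\Lambda_j}j\Big)
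-\log\frac kj-\log\frac{2\tau}{c_0\delta^2}\Big].
\]
Both $\sum_{j\le k}j\log(k/j)\le\sum_{j\le k}(k-j)$ and $\sum_{j\le k}j$
are at most $M$.
\end{proof}

By dominated convergence, $L_n(f)=o(n)$. So for \emph{every} class $\cC$ of
states, $\wred(\cC^1)<\infty$ implies $\wred(\cC^n)=o(n)$. This extends the
classical result of~\cite{BGG09}.

\section{The Redundancy of Measurement Classes}

\subsection{Expected Redundancy}

\begin{Theorem}\label{thm:expected}
For every class $\cP$ of distributions and every $n$,
\[
\ered(\cP^n)+\sup_{p\in\cP}G_n(p)\lesssim\ered(\cQ(\cP)^n)
\le\ered(\cP^n)+\sup_{p\in\cP}G_n(p).
\]
If $\cP$ is convex, then also $\ered(\cQ(\cP)^n)\le\sup_{p\in\cP}G_n(p)$.
\end{Theorem}
\begin{proof}
Fix $p\in\cP$. Since $Z_n$ is symmetric, we may relabel the support of $p$
so that $p$ is non-increasing. Let $\Lambda_j=np_j$. Note that
\begin{equation}\label{eq:Gsplit}
G_n(p)=L_n(p)+\sum_{j\ge2}\Lambda_j\log\Big(1+\frac j{\Lambda_j}\Big).
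\end{equation}

\emph{Upper bound.} Take $x_1=1$, and $x_j=\Lambda_j/(\Lambda_j+j)$ for
$j\ge2$. By Lemma~\ref{lem:Z} and~\eqref{eq:Gsplit},
\begin{equation}\label{eq:Gupper}
\log Z_n(x)+n\sum_jp_j\log\frac1{x_j}\le G_n(p).
\end{equation}
For convex $\cP$, the bound follows from~\eqref{eq:codex} and
Lemma~\ref{lem:minimax}. For general $\cP$, take any classical code and let
$Q$ be the distribution that it induces on types. By~\eqref{eq:codeQ} and
$D(P\|Q_x)\ge0$,
\[
D(\rhon\|\sigma_Q)\le D(P\|Q)+\sum_mP(m)\log\frac{K_m}{P(m)}
\le D(P\|Q)+\sum_mP(m)\log\frac{K_m}{Q_x(m)} .
\]
The last sum is the left side of~\eqref{eq:Gupper}, and $D(P\|Q)$ is at
most the redundancy of the classical code. The code $\sigma_Q$ does not
depend on $p$, so the bound follows.

\emph{Lower bound.} Write $R=\ered(\cQ(\cP)^n)$. Measuring each copy gives
$R\ge\ered(\cP^n)$, and Corollary~\ref{cor:dense} gives $R\gtrsim L_n(p)$.
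It remains to bound the last sum in~\eqref{eq:Gsplit}.

For $J=1,2,4,\ldots$, let $\Lambda=\Lambda_{2J}$, $\mu=J\Lambda$ and
$u=J/(8\sqrt{1+\mu})$. Since $t\log(1+a/t)$ increases in both $t$ and $a$,
the terms with $2J\le j<4J$ add to at most $2\mu\log(1+4J/\Lambda)$. We
claim that
\begin{equation}\label{eq:three}
\mu\log\Big(1+\frac{4J}\Lambda\Big)
\le6J\min(J,\Lambda)+2\mu\log_+u+Jg(\Lambda).
\end{equation}
If $\Lambda>J$, the left side is at most $4J^2$. If $\Lambda\le J$, use
$4J/\Lambda=256u^2(1+1/\mu)$, which gives
\[
\log(1+4J/\Lambda)\le\log257+2\log_+u+\log(1+1/\Lambda).
\]
This proves~\eqref{eq:three}. Now sum over $J$, comparing the first and
third terms with the indices $j\in(J,2J]$. The first terms add to at most
$6\sum_{j\ge2}\min(j,\Lambda_j)\lesssim L_n(p)\lesssim R$. The second terms
add to at most $2R$ by Corollary~\ref{cor:gram}. The third terms add to at
most $\sum_{j\ge2}g(\Lambda_j)\lesssim R$ by Lemma~\ref{lem:phase}.
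\end{proof}

Holevo's bound says that one copy of a random state with mean $\bar\rho$
carries at most $H(\bar\rho)$ nats. The proof above gives the analogue for
$n$ copies.

\begin{Corollary}\label{cor:holevo}
For every state $\bar\rho$, with spectrum $p$, and every $n$,
\[
G_n(p)\lesssim\sup\{\chi_n(\rho_\theta):\EE\rho_\theta=\bar\rho\}\le G_n(p).
\]
\end{Corollary}
\begin{proof}
Work in the eigenbasis of $\bar\rho$. The right side of~\eqref{eq:codex} is
affine in $\diag\rho$, so averaging it and using~\eqref{eq:Gupper} gives
the upper bound. The lower bound above used only the Holevo information of
ensembles with diagonal $p$. Conjugating such an ensemble by a diagonal
matrix of independent random signs makes its mean $\bar\rho$. It does not
decrease $\chi_n$, as conditioning on the signs shows.
\end{proof}

\subsection{Worst-Case Redundancy}

\begin{Theorem}\label{thm:worst}
For every convex class $\cP$ of distributions and every $n$,
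\[
\wred(\cQ(\cP)^n)\asymp\sup_{p\in\cP}\Big[G_n(p)
+n\log\Big(1+\frac{T_n(p)+T_n(p)^{4/3}}n\Big)\Big].
\]
\end{Theorem}
\begin{proof}
Fix $p\in\cP$, relabeled to be non-increasing. Write $\Lambda_j=np_j$,
$L=L_n(p)\le G_n(p)$, $T=T_n(p)$ and $y=T^{4/3}$. Let $d$ be the largest
$j$ with $\Lambda_j\ge j$, or $1$ if there is none. Then
$T=\sum_{j>d}\sqrt{\Lambda_j}$, $\Lambda_{d+1}<d+1$ and $d^2\le n$. If
$d\ge2$, then also $(d+1)^2\lesssim L$.

\emph{Upper bound.} By~\eqref{eq:codew} and Lemma~\ref{lem:minimax}, it
suffices to find a good $x$ for this $p$, and we may assume $T<\infty$. For
$\beta\ge\sqrt{d+1}$, let
\begin{equation}\label{eq:xworst}
x_1=1,\qquad x_j=\frac{\Lambda_j}{\Lambda_j+j}\quad(2\le j\le d),\qquad
x_j=\frac{\sqrt{\Lambda_j}}{2\beta}\le\frac12\quad(j>d).
\end{equation}
Then $n\sum_jp_j/x_j\le n+\sum_{j=2}^dj+2\beta T$, and
$\sum_{j=2}^dj\le2L$. By Lemma~\ref{lem:Z},
\begin{equation}\label{eq:worstcost}
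\log Z_n(x)+n\log\sum_j\frac{p_j}{x_j}
\le3L+n\log\Big(1+\frac{2\beta T}n\Big)+\frac{(d+1)T}\beta
+\frac{T^2}{4\beta^2}.
\end{equation}

If $y\le n$, take $\beta=\max(\sqrt{d+1},T^{1/3})$. The last three terms
of~\eqref{eq:worstcost} add to at most
$4\beta T\le4(\sqrt{d+1}\,T+y)$. For $d=1$ this is $\lesssim T+y$. For
$d\ge2$, Young's inequality gives
$\sqrt{d+1}\,T\le(d+1)^2+y\lesssim L+y$. Since $T+y\le2n$, we have
$T+y\lesssim n\log(1+(T+y)/n)$, as required.

If $y>n$, take $\beta=T\sqrt{2/n}$, which is at least $\sqrt{d+1}$ because
$d+1\le2\sqrt n$. The last two terms of~\eqref{eq:worstcost} add to at most
$2n$, and the one before is at most $n\log(1+3(y/n)^{3/2})$. Together they
are $\lesssim n\log(1+y/n)$.

\emph{Lower bound.} Write $R=\wred(\cQ(\cP)^n)$. By
Theorem~\ref{thm:expected}, $R\gtrsim G_n(p)$. In particular,
$a\ed\sum_{j>d}\Lambda_j\lesssim L\lesssim R$. Let $\cJ$ be a finite set of
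indices above $d$ with positive mass, and let
$T_\cJ=\sum_{j\in\cJ}\sqrt{\Lambda_j}$. In both bounds below we let $\cJ$
grow, so that $T_\cJ\to T$.

First, $R\gtrsim\min(T,1)$. This is clear if $a>1/2$. Otherwise
$p(\cJ)\le1/2$, and we keep in~\eqref{eq:phase} only the outcomes with at
most one sample in $\cJ$. This gives
\[
e^R\ge(1-p(\cJ))^n(1+T_\cJ)^2\ge e^{-2a}(1+T_\cJ)^2,
\]
so $\log(1+T)\lesssim R$. The theorem follows when $y<20$.

Next, fix $1\le N\le n$. Place on $\cJ$ a Gram ensemble of rank
$r=\lfloor\sqrt N\rfloor$, scaled to have diagonal $p$, and leave the other
coordinates diagonal. Thin it with $2^{-1/2}$ times the projector onto
$\cJ$, which succeeds with probability $q=p(\cJ)/2\le1/2$. By
Lemmas~\ref{lem:basic} and~\ref{lem:gram},
\[
e^R\ge\binom nNq^N(1-q)^{n-N}\cdot\frac1{N!\,4^N}
\Big(\frac{rT_\cJ^2}{2nq}\Big)^N
\ge e^{-a}\Big(\frac{T_\cJ^2}{16N^{3/2}}\Big)^N .
\]
Here we used $\binom nN\ge(n/N)^N$, $N!\le N^N$, $r\ge\sqrt N/2$ and
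$(1-q)^n\ge e^{-2nq}$. Thus $R+a\ge\frac32N\log\frac y{7N}$. For $y\ge20$,
the choice $N=\min(n,\lfloor y/20\rfloor)$ gives
$R\gtrsim n\log(1+2y/n)$. Since $T\le y$ here, the proof is complete.
\end{proof}

\subsection{When Universal Compression is Possible}

\begin{Corollary}\label{cor:criteria}
Let $\cP$ be convex, with each member sorted in the sums below.
\begin{enumerate}
\item $\ered(\cQ(\cP)^n)=o(n)$ if and only if
$\sup_{p\in\cP}\sum_{j>J}p_j\log j\to0$ as $J\to\infty$.
\item If $\sup_{p\in\cP}\sum_j\sqrt{p_j}<\infty$, then
$\wred(\cQ(\cP)^n)=O(n^{2/3})$. Otherwise it is infinite for all $n$.
\end{enumerate}
In particular, let $1<\sum_jf_j<\infty$. The expected redundancy of
$\cQ(\cE_f)$ is finite exactly when $\sum_jf_j\log j<\infty$. Its
worst-case redundancy is finite exactly when $\sum_j\sqrt{f_j}<\infty$.
\end{Corollary}
\begin{proof}
Since $p_j\le1/j$, Equation~\eqref{eq:Gsplit} gives
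$G_n(p)\ge n\sum_{j>n}p_j\log j$. Conversely, the terms $j\le J$ of
$G_n(p)$ add to at most $J^2g(n)=o(n)$. Each later term is at most
$np_j(1+\log(1+j/p_j))\lesssim n(p_j+j^{-3})\log j$. This proves the first
part.

For the second, let $s=\sum_j\sqrt{p_j}$. Then $T_n(p)\le s\sqrt n$ and
$p_j\le s^2/j^2$. The latter gives $G_n(p)\lesssim(s^2n)^{2/3}$, by the
computation in Section~\ref{sec:power} with $\alpha=2$. Conversely,
$T_n(p)$ omits at most $\sqrt n$ indices, so $T_n(p)\ge\sqrt n(s-\sqrt n)$.

For envelopes, every sorted $p\in\cE_f$ is at most $f$, and
$f/\sum_jf_j$ lies in $\cE_f$.
\end{proof}

So the equivalence of the two finiteness conditions proved
in~\cite{AJOS14} fails for $\cQ(\cE_f)$.

\section{Sources of Finite Dimension}\label{sec:finite}

Classical sources on $k$ symbols have redundancy of order $kg(n/k)$,
see~\cite{OS04}. In the quantum case $k$ is replaced by $k^2$ in every
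regime. The first upper bound below also follows from~\cite{CKR09}.

\begin{Theorem}
For all $k\ge2$ and $n\ge1$,
\[
\ered(\cS_k^n)\asymp\wred(\cS_k^n)\asymp
k^2\log\Big(1+\frac n{k^2}\Big)+n\log\Big(1+\frac{k^2}n\Big).
\]
If $k\to\infty$ and $k=o(\sqrt n)$, both redundancies are
$(1+o(1))\frac{k^2}2\log\frac n{k^2}$.
\end{Theorem}
\begin{proof}
Take $x_j=n/(n+k^2)$ for $j\le k$ in~\eqref{eq:codew} and
Lemma~\ref{lem:Z}. Then
\[
\wred(\cS_k^n)\le\binom{k+1}2\log\Big(1+\frac n{k^2}\Big)
+n\log\Big(1+\frac{k^2}n\Big).
\]
The uniform distribution has $G_n(p)\ge\frac{k^2}2g(n/k^2)$, so
Theorem~\ref{thm:expected} gives the first claim. For the second, the last
term above is at most $k^2$, and~\eqref{eq:dense1} gives
$\ered(\cS_k^n)\ge\binom k2\log(c_0n/k^2)$.
\end{proof}

\section{Power Law Envelopes}\label{sec:power}

In this section and the next, $F$ is diagonal with entries $f_j$, and $c$
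is large enough that $\sum_jf_j>1$. Note that $\cO_F\subseteq\cQ(\cE_f)$.

\begin{Theorem}
Let $f_j=cj^{-\alpha}$ with $\alpha>1$. Then $\ered(\cO_F^n)$,
$\wred(\cO_F^n)$ and $\ered(\cQ(\cE_f)^n)$ are all
$\Theta(n^{2/(\alpha+1)})$. The redundancy $\wred(\cQ(\cE_f)^n)$ has the
same order if $\alpha>2$, and is infinite if $\alpha\le2$.
\end{Theorem}
\begin{proof}
Let $b=(cn)^{1/(\alpha+1)}$, so that $nf_j/j=(b/j)^{\alpha+1}$. Then
$L_n(f)/b^2$ and $G_n(f)/b^2$ are Riemann sums that converge to
\[
\int_0^\infty u\log(1+u^{-\alpha-1})\,du
\qquad\text{and}\qquad
\int_0^\infty u\,g(u^{-\alpha-1})\,du .
\]
Both are positive and finite because $\alpha>1$. The first claim follows
from Theorems~\ref{thm:operator} and~\ref{thm:expected}. If $\alpha>2$,
every $p\in\cE_f$ has
$T_n(p)\le\sum_j\sqrt{\min(j,nf_j)}=O(b^{3/2})$, and
Theorem~\ref{thm:worst} gives $O(b^2)$. If $\alpha\le2$, then
$T_n(p)=\infty$ for $p=f/\sum_jf_j$.
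\end{proof}

\section{Exponential Envelopes}

Here the additive bounds determine two terms of the expansion.

\begin{Theorem}
Let $f_j=ce^{-\alpha j}$ with $\alpha>0$. The expected and worst-case
redundancies of $n$ copies of $\cO_F$ and of $\cQ(\cE_f)$ all equal
\[
\frac{\log^3n}{6\alpha^2}-\frac{\log^2n\,\log\log n}{2\alpha^2}+O(\log^2n).
\]
\end{Theorem}
\begin{proof}
Let $\Lambda_j=nf_j$ and $b=\log(cn)/\alpha$. The largest $j$ with
$\Lambda_j\ge j$ is $d=b-O(\log b)$. Both $M$ and
$\sum_j\log(1+\Lambda_j/j)$ are $O(b^2)$. By~\eqref{eq:additive}, the
smallest of the four redundancies is at least $L_n(f)-O(b^2)$.

For the largest, use the weights~\eqref{eq:xworst} with these $\Lambda_j$
and $\beta=\sqrt{d+1}$. The tail is geometric, so $\sum_{j>d}x_j=O(1)$ and
$\sum_{j>d}\Lambda_j/x_j=O(d)$. For every $p\le f$,
\[
n\log\sum_jp_j/x_j\le\sum_j\Lambda_j(1/x_j-1)=O(d^2).
\]
By~\eqref{eq:codew} and Lemma~\ref{lem:Z},
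$\wred(\cQ(\cE_f)^n)\le L_n(f)+O(b^2)$. Finally,
\[
L_n(f)=\sum_{j\le d}j\big(\alpha(b-j)-\log j\big)+O(b^2)
=\frac{\alpha b^3}6-\frac{b^2\log b}2+O(b^2).\qedhere
\]
\end{proof}

\section{Sources of Bounded Energy}\label{sec:energy}

\begin{Theorem}
Fix $s\ge1$ and $E>0$, and let $\cC$ be the class of states of $s$ bosonic
modes whose mean total photon number is at most $E$. Then
\[
\ered(\cC^n)=\Theta\big(n^{2s/(2s+1)}\big),\qquad\wred(\cC^n)=\infty .
\]
\end{Theorem}
\begin{proof}
List the Fock states by photon number, $0=E_1<E_2\le E_3\le\cdots$. Exactly
$\binom{u+s}s$ of them have at most $u$ photons, so $E_j=\Theta(j^{1/s})$
for $j\ge2$. We have $\cC=\cQ(\cP)$ for the convex class
$\cP=\{p:\sum_jp_jE_j\le E\}$, which is closed under sorting.

For all $t\ge0$ and $a>0$ we have $g(t)\le at-\log(1-e^{-a})$. Hence for
$p\in\cP$ and $0<\beta\le1$,
\[
G_n(p)\le\beta nE-\sum_{j\ge2}j\log(1-e^{-\beta E_j})
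=\beta nE+O(\beta^{-2s}).
\]
Take $\beta=n^{-1/(2s+1)}$ and apply Theorem~\ref{thm:expected}.

For the lower bound, let $d=\lfloor\varepsilon n^{s/(2s+1)}\rfloor$, put
$p_j=d/n$ for $2\le j\le d$, and put the remaining mass on $j=1$. The mean
photon number is $O(d^{2+1/s}/n)$, which is at most $E$ for small
$\varepsilon$. For large $n$, $p$ is non-increasing and
$G_n(p)\gtrsim d^2$.

Finally, for small $\varepsilon$ the distribution with
$p_j=\varepsilon/(j\log j)^2$ for $j\ge2$ lies in $\cP$, and it has
$T_n(p)=\infty$.
\end{proof}

\section{A Note on the Constants}\label{sec:note}

Over a finite alphabet, the worst-case redundancy can be written as a
maximum-likelihood sum with no multiplicative loss, and without assuming
convexity. The sum runs over the outcomes of Schur sampling. Its error is
$O(k\log n)$, whereas the redundancy can be as large as $k^2\log(1+n/k^2)$.

\begin{Theorem}
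Let $\cP$ be any class of distributions on $k$ symbols. Let
$\ell_p(m)\ed\prod_j(np_j/m_j)^{m_j}$ and
\[
S^*\ed\sum_{\lambda,m}w_\lambda\Big(\frac\lambda n\Big)^\lambda
K_{\lambda m}\,\sup_{p\in\cP}\ell_p(m).
\]
Then $|\wred(\cQ(\cP)^n)-\log S^*|\le(k-1)\log(n+1)$.
\end{Theorem}
\begin{proof}
Let $t\le(n+1)^{k-1}$ be the number of types.

\emph{Upper bound.} Let $\diag\rho=p$. The diagonal block of $\rhon$ of
type $m$ depends only on the compression of $\rho$ to the support of $m$,
and it vanishes if $\ell_p(m)=0$. Otherwise put $x_j=np_j/m_j$. The
compression is $X^{1/2}BX^{1/2}$ with $\Tr B=1$, so
$\|\pi_\lambda(B)\|\le(\lambda/n)^\lambda$ and
\[
\Pi_{\lambda m}\pi_\lambda(\rho)\Pi_{\lambda m}
\le\ell_p(m)(\lambda/n)^\lambda\,\Pi_{\lambda m}.
\]
A positive operator is at most $t$ times the sum of its $t$ diagonal
blocks. Hence $S\le tS^*$.

\emph{Lower bound.} We use Keyl's measurement~\cite{Key06}, with a scaling
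argument related to~\cite{FW20}. Let $A$ dominate $\rhon$ for all
$\rho\in\cQ(\cP)$. Let $A_\lambda$ be the partial trace over $W_\lambda$ of
its block $\lambda$, so that $A_\lambda\ge w_\lambda\pi_\lambda(\rho)$. We
show that for all $\lambda$, $m$ and $p\in\cP$,
\begin{equation}\label{eq:keyl}
\Tr A_\lambda\ge w_\lambda(\lambda/n)^\lambda K_{\lambda m}\ell_p(m).
\end{equation}
Optimizing over $p$, averaging over $m$ and summing over $\lambda$ then
gives $\Tr A\ge S^*/t$.

We may assume that the right side of~\eqref{eq:keyl} is positive and, by
restricting to the support of $p$, that all $p_j>0$. Let $v\in V_\lambda$
be a unit highest-weight vector. For a unitary $U$, let
$v_U=\pi_\lambda(U)v$ and
$\varphi(C)=\langle v_U|\pi_\lambda(C)|v_U\rangle^{1/n}$ for $C\ge0$. Then
$\varphi(C)^n$ is the product of the leading principal minors of $U^*CU$
raised to the powers $\lambda_i-\lambda_{i+1}$~\cite{Key06}. So $\varphi$
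is concave, monotone and homogeneous of degree one. The same holds for
$\Gamma(q)=\max\{\varphi(C):C\ge0,\ \diag C=q\}$. A supergradient $z\ge0$
of $\Gamma$ at $p$ therefore satisfies
\[
\Gamma(p)=\sum_jz_jp_j,\qquad
\varphi(C)\le\sum_jz_jC_{jj}\quad\text{for all }C\ge0 .
\]

Let $x_j=1/(z_j+\varepsilon)$. By the QR decomposition of $X^{1/2}U$, the
vector $\pi_\lambda(X^{1/2})v_U$ is a multiple of some $v_{U'}$. So it is
an eigenvector of $\pi_\lambda(B)$ with eigenvalue $(\lambda/n)^\lambda$,
for a state $B$ with spectrum $\lambda/n$. Taking $C=X^{1/2}BX^{1/2}$,
\[
1\ge\varphi(C)^n=(\lambda/n)^\lambda\langle v_U|\pi_\lambda(X)|v_U\rangle
\ge(\lambda/n)^\lambda x^m\|\Pi_{\lambda m}v_U\|^2 .
\]
Let $\varepsilon\to0$ and use the inequality of arithmetic and geometric
means. This gives
\[
\frac{\langle v_U|A_\lambda|v_U\rangle}{w_\lambda}\ge\Gamma(p)^n
\ge\ell_p(m)z^m\ge\ell_p(m)(\lambda/n)^\lambda\|\Pi_{\lambda m}v_U\|^2 .
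\]
By Schur's lemma, the Haar average of $[v_U]$ is $I/\dim V_\lambda$.
Averaging over $U$ proves~\eqref{eq:keyl}.
\end{proof}

\end{document}
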